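# The Exact Complexity of Intuitionistic Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenger proved that intuitionistic common knowledge logic is decidable in exponential time over the classes of all, reflexive, S4 and S5 frames, and conjectured ExpTime-completeness in the reflexive and S4 cases. We determine the complexity of these four logics for every fixed finite set of agents. The S4 and S5 logics of a single agent are PSpace-complete. In every other case validity is ExpTime-complete and has deterministic time complexity $2^{\Theta(n)}$. The lower bound is unconditional and holds for formulae with one variable, one occurrence of common knowledge, and implication as the only propositional connective. In the same cases, validity stays ExpTime-complete under any two of three restrictions (one variable, implication only, modal depth at most 13) and is decidable in linear time under all three. We also solve Zenger's embedding problem. Each of the four classical logics embeds into its intuitionistic counterpart, but a compositional embedding exists only for S5 and for single-agent S4.

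## 1 Introduction

Common knowledge lets a formula speak about all worlds connected to the present one by a chain of epistemic alternatives. This has a computational cost. Halpern and Moses [11], adapting a method of Fischer and Ladner [7], showed that the classical logics of common knowledge are ExpTime-complete, where two agents are required over S4 and S5 frames.

Jäger and Marti [12] introduced a version of common knowledge logic based on intuitionistic logic. Zenger [19] studied it over all, reflexive, S4 and S5 frames, which give the logics $\mathbf{ICK}$, $\mathbf{ICKT}$, $\mathbf{ICKS4}$ and $\mathbf{ICKS5}$. He placed all four in ExpTime by means of cyclic proofs. He proved hardness of $\mathbf{ICKS5}$ with a variant of Kuroda's translation, a result which also appears in his thesis [20]. Hardness of $\mathbf{ICK}$ is due to Santiago-Fernández, Fernández-Duque and Joosten (see [19, Section 6.2]).

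Two questions were left open in [19]: whether $\mathbf{ICKT}$ and $\mathbf{ICKS4}$ are ExpTime-hard, as conjectured there, and whether the classical logics embed into the intuitionistic ones outside the S5 case. This paper answers both and sharpens the known hardness results. It makes three contributions.

First, we classify the four logics for every set of agents (Theorem 5.4). Call the single-agent logics $\mathbf{ICKS4}$ and $\mathbf{ICKS5}$ *degenerate*. These two are PSpace-complete, so the S5 theorem and the S4 conjecture of [19] need two agents unless PSpace = ExpTime. Every non-degenerate logic is ExpTime-complete. Moreover, for some $\varepsilon>0$ it cannot be decided in time $O(2^{\varepsilon n})$, even on implicational one-variable formulae with a single common knowledge operator. Zenger's $2^{O(n)}$ procedure is therefore optimal up to the constant in the exponent.

Second, we show that each non-degenerate logic remains ExpTime-complete under any two of the following restrictions: one variable, implication only, and modal depth at most 13. Under all three it is decidable in linear time (Theorem 5.5). Halpern [10] observed that in classical modal logic, bounding the variables and the depth already gives linear time, so here the intuitionistic and classical logics differ. Our lower bounds hold for whole intervals of logics (Theorem 4.8). Related hardness results with few variables are due to Rybakov [16] for classical logics and to Rybakov and Shkatov [17] for other intuitionistic modal logics.

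Third, we show that an embedding always exists (Theorem 3.2). The proof is short, and together with [11] it already gives plain ExpTime-hardness in the non-degenerate cases. Unlike Kuroda's translation, however, this embedding is not defined connective by connective. We prove that an embedding of that kind exists only for S5 and single-agent S4, whatever formulae are used to translate the connectives (Theorem 3.9).

**Layout.** Section 2 recalls the logics. Section 3 treats embeddings. Section 4, which is independent of Section 3, proves the lower bounds. Section 5 supplies upper bounds and derives the classification. Section 6 lists remaining questions.

## 2 Intuitionistic Common Knowledge Logic

### 2.1 Syntax

Fix a finite non-empty set $\mathsf A$ of agents. Formulae are given by
$$\varphi::=\bot\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid K_a\varphi\mid C\varphi ,$$
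where $p$ is a variable and $a\in\mathsf A$. We put $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$ and $E\varphi:=\bigwedge_aK_a\varphi$. The *modal depth* of a formula is the greatest number of nested operators $K_a$ and $C$ in it. A formula is *implicational* if it contains none of $\bot,\wedge,\vee$.

### 2.2 Semantics

A *frame* is a non-empty poset $(W,\le)$ with relations $R_a$, for $a\in\mathsf A$, that are *triangle confluent*: $w\le v$ and $vR_au$ imply $wR_au$. A *model* assigns an upward closed set to each variable. Let $R^*$ be the reflexive transitive closure of $\bigcup_aR_a$. The connectives $\bot,\wedge,\vee$ are evaluated locally, and

- $w\models\varphi\to\psi$ iff every $v\ge w$ that satisfies $\varphi$ satisfies $\psi$;
- $w\models K_a\varphi$ iff $v\models\varphi$ whenever $wR_av$;
- $w\models C\varphi$ iff $v\models\varphi$ whenever $wR^*v$.

The truth set of every formula is upward closed [19, Section 2.2], so validity is preserved by substitution. Truth is unaffected by restricting a model to a set closed under $\le$ and all $R_a$.

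A frame is *reflexive*, *S4* or *S5* if every $R_a$ is reflexive, a preorder or an equivalence relation, respectively. In a reflexive frame, $\le$ is contained in each $R_a$. A frame is *classical* if $\le$ is equality. Replacing the order of a model $\mathcal M$ by equality gives a classical model $\mathcal M^c$, and this preserves the three frame conditions.

If $\mathbf L$ is the set of formulae valid on a class of frames, $\mathbf L^c$ denotes the set of formulae valid on the classical frames of that class. Thus $\mathbf L\subseteq\mathbf L^c$. By *the four logics* we mean $\mathbf{ICK}$, $\mathbf{ICKT}$, $\mathbf{ICKS4}$ and $\mathbf{ICKS5}$.

## 3 Embeddings of Classical Common Knowledge

In this section $\mathbf L$ is one of the four logics. We first construct embeddings and then show when they cannot be compositional.

### 3.1 Two Embeddings

The following are the two requirements of [19, Section 4].

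**Definition 3.1.** A map $tr$ on formulae is an *embedding* for $\mathbf L$ if, for all $\varphi$, we have $\varphi\leftrightarrow tr(\varphi)\in\mathbf L^c$, and $\varphi\in\mathbf L^c$ iff $tr(\varphi)\in\mathbf L$.

Given the first requirement, $tr(\varphi)\in\mathbf L$ always implies $\varphi\in\mathbf L^c$. To obtain the converse we use the familiar device of assuming excluded middle for subformulae, and make this assumption common knowledge.

**Theorem 3.2.** *The map $tr(\varphi):=C\bigwedge_\psi(\psi\vee\neg\psi)\to\varphi$, where $\psi$ ranges over the subformulae of $\varphi$, is an embedding for each of the four logics.*

*Proof.* The antecedent is classically valid, which gives the first requirement. Let $\varphi\in\mathbf L^c$, and let the antecedent hold at a world $w$ of a model $\mathcal M$ in the frame class of $\mathbf L$. By induction, $\mathcal M$ and $\mathcal M^c$ agree on the subformulae of $\varphi$ at every $v$ with $wR^*v$. Only an implication $\psi\to\chi$ needs attention. Since $v\models\psi\vee\neg\psi$ and truth is upward closed, the implication holds at $v$ iff $v\not\models\psi$ or $v\models\chi$. As $\mathcal M^c,w\models\varphi$, we get $\mathcal M,w\models\varphi$. ∎

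Negative translations are usually defined by recursion on formulae. See Ferreira and Oliva [6] for a general account, and Litak, Polzer and Rabenstein [13] for modal logics. We allow arbitrary formulae in the recursion clauses.

**Definition 3.3.** A *compositional translation* is given by *templates*
$$\theta_{\rm var}(p),\quad\theta_\bot,\quad\theta_\ast(p,q)\ \ (\ast\in\{\wedge,\vee,\to\}),\quad\theta_{K_a}(p),\quad\theta_C(p),\quad\theta_{\rm out}(p).$$
These are formulae in the displayed variables only, equivalent in $\mathbf L^c$ to $p$, $\bot$, $p\ast q$, $K_ap$, $Cp$ and $p$, respectively. Put $\tau(p):=\theta_{\rm var}(p)$, $\tau(\bot):=\theta_\bot$, $\tau(\varphi\ast\psi):=\theta_\ast(\tau\varphi,\tau\psi)$, $\tau(K_a\varphi):=\theta_{K_a}(\tau\varphi)$ and $\tau(C\varphi):=\theta_C(\tau\varphi)$. The translation is $tr(\varphi):=\theta_{\rm out}(\tau\varphi)$.

Kuroda's translation has $\theta_{K_a}=K_a\neg\neg p$, $\theta_C=C\neg\neg p$ and $\theta_{\rm out}=\neg\neg p$, and changes nothing else.

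**Lemma 3.4.** *Kuroda's translation is an embedding for $\mathbf{ICKS5}$, and for $\mathbf{ICKS4}$ if $|\mathsf A|=1$.*

*Proof.* The S5 case is the main theorem of [19, Section 4], and the same idea handles the other case. In a finite S4 model with one agent, $R^*=R_a$. The maximal worlds above $R_a$-successors of $w$ are exactly the maximal worlds that are $R_a$-successors of $w$. By induction, $\tau(\varphi)$ therefore holds at a maximal world iff $\varphi$ holds there in the classical S4 model formed by the maximal worlds. So for $\varphi\in\mathbf L^c$ the formula $\neg\neg\tau(\varphi)$ holds in all finite S4 models. It is valid by the finite model property ([19, Section 3.3], or Lemma 5.1 below). ∎

### 3.2 An Obstruction to Compositional Embeddings

Let $\mathbf L$ be $\mathbf{ICK}$, $\mathbf{ICKT}$, or $\mathbf{ICKS4}$ with $|\mathsf A|\ge2$. Suppose for a contradiction that a compositional translation maps $\mathbf L^c$ into $\mathbf L$. For variables $p_1,p_2,s$ put
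$$\pi:=p_1\vee p_2,\qquad\chi:=s\wedge\neg C\pi .$$
We shall force $\tau(\chi)$ to take different values at two worlds that it cannot distinguish. Let $d$ be the modal depth of $\tau(\chi)$ and fix an even $N>d+2$.

Let $W:=\mathbb N\times\{0,1,2\}$. The world $(i,k)$ has *level* $i$, and we write $x_i:=(i,0)$. A level divisible by $2N$ is a *gap*. The only strict inequalities are $x_g<(g,1)$ for gaps $g$. There is a *step* from $(i+1,k)$ to $(i,k')$ iff $k=0$ or $k'\ne0$. Choose agents $a,b$, distinct if $|\mathsf A|\ge2$. Steps into even levels belong to $a$ and steps into odd levels belong to $b$. For each agent $c$, let $R_c$ be the union of $\le$ and the steps of $c$.

Every step available from $(g,1)$ is available from $x_g$, so this is a reflexive frame. Every world with a step to $x_g$ has a step to $(g,1)$. If $a\ne b$, no two consecutive steps belong to the same agent, so the frame is S4. In all cases it belongs to the frame class of $\mathbf L$.

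The set $Z:=\mathbb N\times\{1,2\}$ is closed under all relations and is classical. The set $W_m$ of worlds of level at most $m$ is also closed under all relations.

For $j\in\{1,2\}$, let $\approx_j$ be the least equivalence relation that identifies $x_i$ with $(i,j)$ for all $i$, and identifies all three worlds of each gap. It contains $\le$. It is a bisimulation for each $R_c$, because every world of level $i+1$ has steps into all $\approx_j$-classes of level $i$. Call a set *$(j,m)$-tame* if its intersection with $W_g$ is a union of $\approx_j$-classes, where $g$ is the greatest gap with $g\le m$.

Given a valuation, write $\|\varphi\|$ for the truth set of $\tau(\varphi)$.

**Lemma 3.5.** *Fix $j$ and $m$.*

1. *If the value of a variable $r$ is $(j,m)$-tame, then $\|r\|$ agrees with that value on $W_m$.*
2. *Let $\Phi$ be built by connectives and modalities from formulae $\varphi_1,\dots,\varphi_l$ such that each $\|\varphi_h\|$ is $(j,m)$-tame. Then $\|\Phi\|$ is $(j,m)$-tame, and on $W_m$ it is obtained from the sets $\|\varphi_h\|$ by the classical truth conditions. If $\Phi\in\mathbf L^c$, then $W_m\subseteq\|\Phi\|$.*

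*Proof.* Work inside $W_m$. The tame sets are closed under Boolean operations and are all upward closed, so implication acts classically on them. They are closed under $K_c$ and $C$ because $\approx_j$ is a bisimulation. Hence a template with tame arguments has the same value as when $\le$ is replaced by equality. By Definition 3.3, this is the value of the corresponding classical operation. Both items follow by induction. For the last assertion, $tr(\Phi)$ is valid and $\theta_{\rm out}$ acts as the identity on tame sets. ∎

The next lemma lets us combine a 1-tame set with a 2-tame set.

**Lemma 3.6.** *Let $\xi$ be false throughout $Z$. Suppose that for every non-gap $i\le m$ there are formulae $\beta_1,\beta_2$ such that each $\|\beta_j\|$ is $(j,i)$-tame and contains $x_i$, and $\neg((\xi\wedge\beta_1)\wedge\beta_2)\in\mathbf L^c$. Then $\|\xi\|\cap W_m=\emptyset$.*

*Proof.* Since $Z$ is classical, $\tau(\xi)$ is false throughout $Z$. As truth is upward closed, it is also false at $x_g$ for every gap $g$. Suppose that $i\le m$ is least with $x_i\in\|\xi\|$. Then $i$ is not a gap and $\|\xi\|$ is empty below level $i$, so $\|\xi\|$ is $(1,i)$-tame. By Lemma 3.5, $\|\xi\wedge\beta_1\|$ agrees with $\|\xi\|\cap\|\beta_1\|$ on $W_i$. It contains $x_i$ and is empty below level $i$, so it is $(2,i)$-tame. Now apply Lemma 3.5 with $j=2$ to $\Phi:=\neg((\xi\wedge\beta_1)\wedge\beta_2)$. The classical truth conditions give $x_i\notin\|\Phi\|$, whereas $\Phi\in\mathbf L^c$ gives $x_i\in\|\Phi\|$. ∎

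For a set $I$ of non-gap levels, put
$$P_j(I):=W\setminus\{x_i,(i,j)\mid i\in I\}.$$
This is a union of $\approx_j$-classes, and $Z\subseteq P_1(I)\cup P_2(I)$. From now on $p_j$ has the value $P_j(I)$, where $I$ is the set of odd multiples of $N$. For a non-gap $m$, let $\mathcal M_m$ be the model in which $s$ is true at $x_m$ only.

**Lemma 3.7.** *Let $g$ be a gap, $m:=g+N-1$ and $m':=m+N$. Then $\mathcal M_m,x_m\not\models\tau(\chi)$ and $\mathcal M_{m'},x_{m'}\models\tau(\chi)$.*

*Proof.* Only $p_1,p_2,s$ occur in $\tau(\chi)$, so other variables may be valued freely. In $\mathcal M_m$, Lemma 3.6 with $(\beta_1,\beta_2)=(\neg s,\top)$ shows that $\|\chi\|$ misses $W_{m-1}$. Hence $\|\chi\|$ is $(1,m)$-tame. In the same way it is $(1,m')$-tame in $\mathcal M_{m'}$.

Consider $\mathcal M_m$. Give new variables $q_j$ the values $P_j(J)$, where $J$ is the set of non-gaps below $g$. Put
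$$\kappa:=q_1\vee q_2,\qquad\xi_1:=\kappa\wedge\neg E\kappa,\qquad\xi_2:=\kappa\wedge\neg\pi .$$
Both $\xi_1$ and $\xi_2$ are false throughout $Z$. We apply Lemma 3.6 to each. For a non-gap $i<g$, take $(\neg q_1,\neg q_2)$. For $g<i\le m$, take $(Eq_1,\top)$ for $\xi_1$ and $(p_1,\top)$ for $\xi_2$. Thus $\|\xi_1\|$ and $\|\xi_2\|$ miss $W_m$. Induction along paths shows that
$$(C\neg\xi_1\wedge C\neg\xi_2\wedge q_1)\to\neg\chi$$
is classically valid. Regard this formula as built from $\xi_1,\xi_2,q_1,\chi$ and apply Lemma 3.5 with $j=1$. The antecedent evaluates to true at $x_m$, so $x_m\notin\|\chi\|$.

Now consider $\mathcal M_{m'}$. Let a new variable $t$ be true at $x_{g+N}$ only, and put $\zeta_j:=t\wedge\neg p_j$. Lemma 3.5, applied for each $j$ separately, gives $\|\zeta_j\|\cap W_{m'}=\{x_{g+N}\}$. So both sets are $(1,m')$-tame. The formula
$$(s\wedge\neg C\neg(\zeta_1\wedge\zeta_2))\to\chi$$
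is classically valid. Regard it as built from $s,\zeta_1,\zeta_2,\chi$. Since $x_{m'}R^*x_{g+N}$, Lemma 3.5 gives $x_{m'}\in\|\chi\|$. ∎

**Lemma 3.8.** *For every sufficiently large gap $g$, with $m,m'$ as above, $\tau(\chi)$ has the same truth value at $x_m$ in $\mathcal M_m$ as at $x_{m'}$ in $\mathcal M_{m'}$.*

*Proof.* Let $\Sigma$ be the set of subformulae of $\tau(\chi)$. First let $s$ be false everywhere. If $C\psi$ holds at $(i+1,k)$, it holds at $(i,k)$. So we may take $g$ large enough that, for all $C\psi\in\Sigma$ and all $k$, the value of $C\psi$ at $(i,k)$ is independent of $i\ge g$.

We claim that $(i,k)$ and $(i+N,k)$ agree on each $\psi\in\Sigma$ of modal depth at most $h$, provided $g+h<i<g+N$. We use induction on $\psi$. The two worlds are maximal and agree on $p_1,p_2,s$, which settles the propositional cases. As $N$ is even, the shift by $N$ matches their $R_c$-successors, which settles $K_c$. The choice of $g$ settles $C$.

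In particular, $(m-1,k)$ and $(m'-1,k)$ agree on $\Sigma$. This remains true when they are evaluated in $\mathcal M_m$ and $\mathcal M_{m'}$ respectively, since neither reaches the world where $s$ holds. In these models $x_m$ and $x_{m'}$ are maximal and satisfy $p_1,p_2,s$, and their steps belong to the same agent. At either world, $C\psi$ holds iff $\psi$ holds there and $C\psi$ holds after every step. A second induction on subformulae now shows that $x_m$ and $x_{m'}$ agree on $\Sigma$. ∎

Lemmas 3.7 and 3.8 contradict each other. Together with Lemma 3.4 this proves the following.

**Theorem 3.9.** *One of the four logics has a compositional embedding if and only if it is $\mathbf{ICKS5}$, or it is $\mathbf{ICKS4}$ and $|\mathsf A|=1$.*

## 4 Lower Bounds

We encode computations in classical global consequence, translate the encoding into implicational formulae, and then reduce the number of variables. Throughout, $X$ is a language in $\mathrm{DTIME}(2^{O(n)})$.

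We work with a single box $\Box$ and put $\Diamond:=\neg\Box\neg$. If $\mathsf A=\{a\}$, then $\Box$ is to be read as $K_a$. Otherwise it is to be read as $K_aK_bK_a$, for two fixed distinct agents.

### 4.1 Encoding Computations

An *alternating queue machine* has a finite alphabet $\Lambda$, a finite set $Q$ of states, and functions $t_0,t_1:Q\times\Lambda\to Q\times\Lambda$. Each state is existential, universal or final. A configuration $(q,\ell u)$, with $\ell\in\Lambda$ and $u\in\Lambda^*$, has the successors $(q',u\ell')$, where $(q',\ell')=t_e(q,\ell)$ and $e\in\{0,1\}$. The *accepting* configurations form the least set that contains every final configuration, every existential one with a successor in the set, and every universal one with both successors in the set.

**Lemma 4.1.** *There are an alternating queue machine and a polynomial-time map sending each word $x$ to a configuration of length $O(|x|+1)$ which is accepting iff $x\in X$.*

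*Proof.* Alternating linear space equals $\mathrm{DTIME}(2^{O(n)})$ [2]. So $X$ is accepted by a one-tape alternating Turing machine that stays within linearly many cells. We may assume that it always has two, possibly equal, transitions, always moves its head, and rejects by looping.

Arrange the cells in a ring. The queue machine keeps the Turing state and one cell in its control, and keeps the following cells in its queue. Its states inherit their kind from the Turing state. If the front cell is not the scanned one, both transitions append the held cell and take the front cell into the control. If the front cell is scanned, they additionally carry out the two Turing transitions. A left move is recorded by marking the appended cell. A right move is recorded by a flag saying that the next front cell is scanned. Each Turing step thus becomes one branching step and at most one deterministic turn of the ring, so acceptance is preserved. ∎

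**Definition 4.2.** A pair $(\gamma,\delta)$ of formulae built from variables, $\bot$, $\to$ and $\Box$ *encodes* $x$ if the following hold for classical Kripke models with one relation.

1. If $x\in X$, then $\delta$ is true everywhere in each model in which $\gamma$ is true everywhere.
2. If $x\notin X$, there is a reflexive symmetric model $\mathcal N$ in which $\gamma$ is true everywhere and $\delta$ is false somewhere.

Chen and Lin [3] proved that global consequence is ExpTime-hard between the modal logics K and B. We need an encoding with additional bounds.

**Lemma 4.3.** *From $x$ one can compute in polynomial time*

1. *an encoding of length $O(|x|+1)$ whose set of variables depends only on $X$;*
2. *an encoding of modal depth at most one.*

*Proof.* In this proof $\varphi\wedge\psi$ abbreviates $\neg(\varphi\to\neg\psi)$ and $\varphi\vee\psi$ abbreviates $\neg\varphi\to\psi$. Let $n$ be the length of the queue given by Lemma 4.1. Use variables $y_q$ for states, $z_\ell$ for letters, and $c_k$ for *phases* $k\in\mathbb Z/3$. Define
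$$B_k^0\varphi:=\varphi,\qquad B_k^{i+1}\varphi:=\Box(c_{k+1}\to B_{k+1}^i\varphi),$$
$$S_k(q,\ell_0\dots\ell_{n-1}):=c_k\wedge y_q\wedge\bigwedge_{i<n}B_k^iz_{\ell_i}.$$
Given $k,q,\ell$ and $t_e(q,\ell)=(q',\ell')$, put $D_e:=\Diamond(c_{k+1}\wedge y_{q'}\wedge B_{k+1}^{n-1}z_{\ell'})$. Let $\gamma$ be the conjunction, over all $k,q,\ell$, of
$$(c_k\wedge y_q\wedge z_\ell)\to\begin{cases}D_0\wedge D_1&\text{if $q$ is existential,}\\ D_0\vee D_1&\text{if $q$ is universal,}\\ \bot&\text{if $q$ is final.}\end{cases}$$
There are constantly many conjuncts, each of length $O(n)$. For the initial configuration $(q,\ell_0\dots\ell_{n-1})$, the formula $S_0$ is equivalent to
$$c_0\wedge y_q\wedge z_{\ell_0}\wedge\Box\bigl(c_1\to z_{\ell_1}\wedge\Box(c_2\to z_{\ell_2}\wedge\cdots)\bigr),$$
which has length $O(n)$. Let $\delta$ be the negation of this formula.

Suppose that $\gamma$ is true everywhere in a model. If a world satisfies $S_k(q,\ell u)$ and the corresponding $D_e$, then a witness of $D_e$ satisfies $S_{k+1}(q',u\ell')$. By induction on the definition of acceptance, no world satisfies $S_k$ of an accepting configuration. This gives condition 1 of Definition 4.2.

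Suppose that $x\notin X$. The worlds of $\mathcal N$ are the triples $(q,u,k)$, where $(q,u)$ is a non-accepting configuration of length $n$ and $k$ is a phase. Exactly $y_q$, $c_k$ and the variable of the first letter of $u$ hold at $(q,u,k)$. Join $(q,u,k)$ to each world $(q',u',k+1)$ for which $(q',u')$ is a successor of $(q,u)$, and take the reflexive symmetric closure.

As there are three phases, the closure gives a world of phase $k$ no new neighbour of phase $k+1$. By induction on $i$, the world $(q,\ell_0\dots\ell_{n-1},k)$ therefore satisfies $B_k^iz_{\ell_i}$. A non-accepting configuration is not final. Both its successors are non-accepting if it is existential, and at least one is if it is universal. Hence $\gamma$ is true everywhere, and $\delta$ is false at the initial configuration in phase $0$. This proves the first item.

For the second, introduce a variable $v_\psi$ for each subformula $\Box\psi$ of $\gamma$ or $\delta$. Let $\varphi'$ result from replacing the outermost boxed subformulae of $\varphi$ by their variables. Then $\bigl(\gamma'\wedge\bigwedge_\psi(v_\psi\leftrightarrow\Box\psi'),\ \delta'\bigr)$ encodes $x$. Indeed, the new conjuncts hold everywhere iff each $v_\psi$ has the truth set of $\Box\psi$. ∎

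### 4.2 An Implicational Translation

Encodings do not contain $C$, so a negative translation is available for them. We use one in the style of Kolmogorov, with a new variable $f$ in place of $\bot$ as in Friedman [8]. Put ${\sim}\varphi:=\varphi\to f$ and
$$\bot^\circ:=f,\quad r^\circ:={\sim}{\sim}r,\quad(\varphi\to\psi)^\circ:=\varphi^\circ\to\psi^\circ,\quad(\Box\varphi)^\circ:={\sim}{\sim}\Box\varphi^\circ ,$$
where $r$ is a variable. Let $H(\gamma,\delta):=C\gamma^\circ\to\delta^\circ$. This formula is implicational, and its length is linear in that of $(\gamma,\delta)$.

**Lemma 4.4.** *If $(\gamma,\delta)$ encodes $x\in X$, then every substitution instance of $H(\gamma,\delta)$ belongs to $\mathbf{ICK}$.*

*Proof.* The modal logic K is complete for global consequence [1]. So $\delta$ is derivable by modus ponens and necessitation from $\gamma$ and instances of the following: the axioms of intuitionistic implication, $\neg\neg\varphi\to\varphi$, and $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$.

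The translations of these axioms are valid. This is immediate for the first kind. For the second, each $\varphi^\circ$ has the form $\psi_1\to(\dots\to(\psi_k\to f))$ with $k\ge0$, so ${\sim}{\sim}\varphi^\circ\to\varphi^\circ$ is an intuitionistic tautology. For the third, use the validity of distribution for $\Box$ and the tautology
$$(\alpha\to(\beta\to\eta))\to({\sim}{\sim}\alpha\to({\sim}{\sim}\beta\to{\sim}{\sim}\eta)).$$

In any model, the truth set $U$ of $C\gamma^\circ$ is closed under all $R_a$, and $\gamma^\circ$ holds throughout $U$. By induction on the derivation, $\delta^\circ$ holds throughout $U$. Thus $H(\gamma,\delta)$ is valid, and so are its instances. ∎

### 4.3 Countermodels

A *graph model* is given by a reflexive symmetric graph whose vertices carry pairwise disjoint Kripke models of intuitionistic propositional logic. Its worlds, order and valuation are those of the disjoint union. Two worlds are related iff their vertices are adjacent. This is a reflexive symmetric model for one agent, whose operator we write as $\Box$.

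Let $\mathbf S$ be the logic of reflexive symmetric frames if $|\mathsf A|=1$, and let $\mathbf S:=\mathbf{ICKS5}$ otherwise. The next lemma uses the standard coding of a graph by two equivalence relations.

**Lemma 4.5.** *A formula in $\Box$ and $C$ that fails in a graph model $\mathcal G$ does not belong to $\mathbf S$. If $\mathcal G$ is classical, the formula does not belong to $\mathbf S^c$.*

*Proof.* Only the case $|\mathsf A|\ge2$ needs proof. Write $[w]$ for the vertex carrying $w$. Take as new worlds the pairs $(w,y)$, where $y$ is a vertex adjacent to $[w]$, with the valuation of $w$. Put

- $(w,y)\le(w',y')$ iff $w\le w'$ and $y=y'$;
- $(w,y)R_b(w',y')$ iff $\{[w],y\}=\{[w'],y'\}$;
- $(w,y)R_c(w',y')$ iff $[w]=[w']$, for every $c\ne b$.

All $R_c$ are equivalence relations containing $\le$. So this is an S5 model, and it is classical if $\mathcal G$ is. The first projection maps the $\le$-successors of $(w,y)$ onto those of $w$. It maps the successors along $R_aR_bR_a$ onto the modal successors of $w$, and the $R^*$-successors onto those of $w$. By induction it preserves and reflects the truth of formulae in $\Box$ and $C$. ∎

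Let $(\gamma,\delta)$ encode some $x\notin X$, let $r_1,\dots,r_m$ be its variables, and let $\mathcal N$ be as in Definition 4.2. A graph model $\mathcal G$ and a substitution $\sigma$ *represent* $\mathcal N$ if

- the graph of $\mathcal N$ is an induced subgraph of that of $\mathcal G$, and each of its vertices carries one world;
- $\sigma(f)$ is false exactly at the worlds of $\mathcal N$;
- at each world of $\mathcal N$, the formula $\sigma(r_i)$ holds in $\mathcal G$ iff $r_i$ holds in $\mathcal N$.

**Lemma 4.6.** *If $\mathcal G$ and $\sigma$ represent $\mathcal N$, then $\sigma(H(\gamma,\delta))$ fails in $\mathcal G$.*

*Proof.* As $f\to\varphi^\circ$ is a tautology, every $\sigma(\varphi^\circ)$ is true outside $\mathcal N$. The worlds of $\mathcal N$ are maximal and falsify $\sigma(f)$, so $\to$ and $\sim$ are classical there. By induction, $\sigma(\varphi^\circ)$ holds at such a world iff $\varphi$ holds there in $\mathcal N$. In the case of $\Box$, the neighbours outside $\mathcal N$ impose no condition, by the first sentence. Thus $\sigma(\gamma^\circ)$ is true throughout $\mathcal G$, while $\sigma(\delta^\circ)$ is false somewhere. ∎

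We now code variables by attaching small graphs, following the approach of [10, 16]. The second construction stores the information in the intuitionistic order, using the Rieger–Nishimura ladder [14].

**Lemma 4.7.** *There are substitutions $\sigma_1,\sigma_2$, depending only on $m$ and with values in the single variable $p$, each of which represents $\mathcal N$ in a suitable graph model. Moreover:*

1. *The values of $\sigma_1$ are implicational and $C$-free, and its graph model is classical.*
2. *The values of $\sigma_2$ are $C$-free, contain at most three nested boxes, and are computable in time polynomial in $m$.*

*Proof.* In both constructions $p$ is false at all worlds of $\mathcal N$.

**1.** Whenever $r_i$ holds at $w$ in $\mathcal N$, attach to $w$ a path of $i$ new one-world vertices at which $p$ is true. Put $\sigma_1(f):=p$ and consider
$$\alpha_i:=\Diamond^i(\Box^{i-1}p\wedge\Box\neg\Box^ip).$$
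The formula $\Box^{i-1}p$ holds exactly at distance at least $i$ from $\mathcal N$. For $w$ in $\mathcal N$, the vertices within $i$ steps of $w$ that satisfy it are the $i$-th vertices of the paths attached to $w$. Such a vertex satisfies $\Box\neg\Box^ip$ iff it ends its path. Hence $\alpha_i$ holds at $w$ iff $r_i$ does.

Rewrite $\alpha_i$ classically using only $\to,\bot,\Box$, and obtain $\sigma_1(r_i)$ by replacing $\bot$ with $\Box^mp$. This changes no truth value, because every vertex is within distance $m$ of $\mathcal N$ and so falsifies $\Box^mp$.

**2.** The ladder has worlds $e_0,e_1,\dots$, where $e_i\le e_j$ iff $i=j$ or $i\ge j+2$. The variable $p$ holds only at $e_0$. Define
$$\mu_0:=\bot,\quad\nu_0:=p,\quad\mu_{h+1}:=\mu_h\vee\nu_h,\quad\nu_{h+1}:=\nu_h\to\mu_h .$$
These formulae have length $O(2^h)$. By induction, $\mu_h$ defines $\{e_i\mid i<h\}$ and $\nu_h$ defines $\{e_i\mid e_h\le e_i\}$. For the induction step, note that $e_h$ is the only world that satisfies $\nu_h$ but not $\mu_h$.

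Put $\rho_h:=\mu_{h+2}$, and let $\mathcal P_j$ be the upward closed submodel on $e_0,\dots,e_{j+1}$. Then $\rho_h$ holds throughout $\mathcal P_j$ iff $h\ge j$. Every $\rho_h$ holds at every one-world vertex, since $p$ and $\neg p$ are among its disjuncts.

Let $l:=\lceil\log_2(m+1)\rceil$, and choose distinct non-empty sets $T_1,\dots,T_m\subseteq\{1,\dots,l\}$ by binary notation. Whenever $r_i$ holds at $w$ in $\mathcal N$, attach a new vertex $y$ to $w$, and for each $j\in T_i$ attach a new path $y-u_j-v_j$. The vertices $y$ and $u_j$ carry one world, satisfying $p$. The vertex $v_j$ carries a copy of $\mathcal P_j$. For $1\le j\le l$ put $\eta_j:=\Box\rho_j\wedge\neg\Box\rho_{j-1}$, and define
$$\sigma_2(f):=\Box\rho_0\to p,\qquad\sigma_2(r_i):=\Diamond\Bigl(\bigwedge_{j\in T_i}\Diamond\eta_j\wedge\bigwedge_{j\in\{1,\dots,l\}\setminus T_i}\neg\Diamond\eta_j\Bigr).$$
These formulae have length $O(l2^l)$ and at most three nested boxes.

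The formula $\sigma_2(f)$ is false on $\mathcal N$. It is true at the vertices $y$ and $u_j$ because $p$ is. It is true at every world of a vertex $v_j$ because $\Box\rho_0$ fails at all these worlds.

Among one-world vertices, $\eta_j$ holds exactly at those of the form $u_j$. The vertices of $\mathcal N$ and the vertices $y$ have only one-world neighbours, so $\Diamond$ has its classical meaning at them. Thus $\Diamond\eta_j$ is false on $\mathcal N$, and it holds at a vertex $y$ attached for $r_i$ iff $j\in T_i$. Since the sets $T_i$ are distinct and non-empty, $\sigma_2(r_i)$ holds at a world of $\mathcal N$ iff $r_i$ does. ∎

### 4.4 The Hardness Theorem

Among the formulae with exactly one occurrence of $C$, let

- $F_1$ consist of the implicational formulae in the variable $p$;
- $F_2$ consist of the implicational formulae of modal depth at most $4$;
- $F_3$ consist of the formulae in the variable $p$ of modal depth at most $13$.

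**Theorem 4.8.** *Let $L$ be any set of formulae with $\mathbf{ICK}\subseteq L\subseteq\mathbf S^c$.*

1. *$L\cap F_1$ and $L\cap F_2$ are ExpTime-hard.*
2. *If $L\subseteq\mathbf S$, then $L\cap F_3$ is ExpTime-hard.*
3. *There is $\varepsilon>0$, independent of $L$, such that no deterministic Turing machine decides $L\cap F_1$ in time $O(2^{\varepsilon n})$ on inputs of length $n$.*

*Proof.* We map $x$ to $\sigma(H(\gamma,\delta))$, with the following choices.

- For $F_1$, use the first encoding of Lemma 4.3 and $\sigma=\sigma_1$.
- For $F_2$, use the second encoding and the identity substitution. It represents $\mathcal N$ in $\mathcal N$ itself, with $f$ false everywhere. The modal depth is at most $1+3=4$.
- For $F_3$, use the second encoding and $\sigma=\sigma_2$. The modal depth is at most $1+3(1+3)=13$.

Each map is computable in polynomial time. If $x\in X$, the image lies in $\mathbf{ICK}$ by Lemma 4.4. If $x\notin X$, Lemmas 4.5–4.7 show that it lies outside $\mathbf S^c$ in the first two cases and outside $\mathbf S$ in the third. By padding, every language in ExpTime reduces to one in $\mathrm{DTIME}(2^{O(n)})$. This proves items 1 and 2.

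For item 3, use the time hierarchy theorem [9] to choose $X\in\mathrm{DTIME}(2^{3n})\setminus\mathrm{DTIME}(2^n)$. In the first reduction $m$ is constant, so $\sigma_1$ is fixed and the output has length at most $c(|x|+1)$ for some constant $c$. Put $\varepsilon:=1/(2c)$. A decision procedure for $L\cap F_1$ with running time $O(2^{\varepsilon n})$ would decide $X$ in time $O(2^{n/2})$, a contradiction. ∎

## 5 The Complexity of Validity

### 5.1 Upper Bounds

The exponential upper bound is due to Zenger [19, Section 6.2]. We rederive it by Pratt's elimination method [15], because the same description of countermodels yields the PSpace bound.

Fix one of the four logics and a formula $\varphi$ of length $n$. Let $\Sigma$ consist of the subformulae of $\varphi$, together with all $K_aC\psi$ for subformulae $C\psi$. Then $|\Sigma|=O(n)$. A *type* is a set $\Gamma\subseteq\Sigma$ such that

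- $\bot\notin\Gamma$, and membership in $\Gamma$ obeys the truth tables for conjunctions and disjunctions in $\Sigma$;
- if $\psi\to\chi$ and $\psi$ belong to $\Gamma$, so does $\chi$;
- if $C\psi\in\Gamma$, then $\psi$ and all $K_aC\psi$ belong to $\Gamma$;
- unless the logic is $\mathbf{ICK}$, $K_a\psi\in\Gamma$ implies $\psi\in\Gamma$.

Let $\Gamma_a$ be the set of formulae of the form $K_a\psi$ in $\Gamma$. Relations between types are defined as follows.

| Logic | $\Gamma R_a\Delta$ | $\Gamma\le\Delta$ |
|---|---|---|
| $\mathbf{ICK}$, $\mathbf{ICKT}$ | $\psi\in\Delta$ for all $K_a\psi\in\Gamma$ | $\Gamma\subseteq\Delta$ |
| $\mathbf{ICKS4}$ | $\Gamma_a\subseteq\Delta_a$ | $\Gamma\subseteq\Delta$ |
| $\mathbf{ICKS5}$ | $\Gamma_a=\Delta_a$ | $\Gamma\subseteq\Delta$ and $\Gamma_c=\Delta_c$ for all $c$ |

Every non-empty set of types is thereby a frame of the appropriate class. A set $T$ of types is *witnessed* if for each $\Gamma\in T$ it contains

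1. for each $\psi\to\chi\in\Sigma\setminus\Gamma$, a type $\Delta\ge\Gamma$ with $\psi\in\Delta$ and $\chi\notin\Delta$;
2. for each $K_a\psi\in\Sigma\setminus\Gamma$, a type $\Delta$ with $\Gamma R_a\Delta$ and $\psi\notin\Delta$;
3. for each $C\psi\in\Sigma\setminus\Gamma$, a path along the relations $R_a$, possibly of length zero, from $\Gamma$ to a type omitting $\psi$.

**Lemma 5.1.** *The formula $\varphi$ is invalid iff some witnessed set contains a type omitting $\varphi$. Hence each of the four logics has the finite model property and is decidable in time $2^{O(n)}$.*

*Proof.* In a countermodel, send each world to the set of formulae of $\Sigma$ true at it. This map takes values in the types and preserves $\le$ and each $R_a$. For the order in the S5 case, use that $w\le v$ implies $wR_av$. Its image is therefore witnessed.

Conversely, in a witnessed set let each variable hold at the types containing it. Induction on subformulae of $\varphi$ shows that truth coincides with membership. The definitions of types and relations give the direction from membership to truth. In particular, $C\psi$ passes from a type to all its modal successors. The witnesses give the other direction.

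There are $2^{O(n)}$ types. Repeatedly deleting a type that lacks a witness computes the greatest witnessed set in time $2^{O(n)}$. ∎

**Proposition 5.2.** *If $|\mathsf A|=1$, then $\mathbf{ICKS4}$ and $\mathbf{ICKS5}$ are PSpace-complete.*

*Proof.* Every poset becomes an S5 frame when given the universal relation. So both logics are conservative over intuitionistic propositional logic, which is PSpace-hard [18].

For the upper bound, replace $C$ by $K_a$, as we may because $R^*=R_a$. Now $|\Sigma|\le n$ and condition 3 is vacuous. We define a recursive test on pairs $(\Gamma,D)$, where $\Gamma$ is a type and $D$ records the modal demands already treated. The pair passes if both of the following hold.

- For each $\psi\to\chi\in\Sigma\setminus\Gamma$ not witnessed by $\Gamma$ itself, there is a witness $\Delta$ as in condition 1 such that $(\Delta,D)$ passes.
- For each $K_a\psi\in\Sigma\setminus\Gamma$ with $(\Gamma_a,\psi)\notin D$, there is a witness $\Delta$ as in condition 2 such that $(\Delta,D\cup\{(\Gamma_a,\psi)\})$ passes.

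Along a branch of the recursion, $\Gamma_a$ never decreases. So a branch contains at most $n(n+1)$ calls of the second kind. Calls of the first kind strictly enlarge the type, so at most $n$ of them are consecutive. The recursion has depth $O(n^3)$, and trying all witnesses in turn takes polynomial space.

By induction on the recursion, every member of a witnessed set passes with every $D$. Conversely, suppose that $(\Gamma,\emptyset)$ passes, and collect the types in a tree of successful calls. This set is witnessed. Indeed, whether $\Delta$ is a witness for $K_a\psi$ at a type $\Gamma'$ depends only on $(\Gamma'_a,\psi)$, and a pair in $D$ received a witness earlier on the branch. By Lemma 5.1, $\varphi$ is invalid iff $(\Gamma,\emptyset)$ passes for some type $\Gamma$ omitting $\varphi$. ∎

**Proposition 5.3.** *Fix a finite set of variables and a number $d$. In each of the four logics, validity of disjunction-free formulae in these variables of modal depth at most $d$ is decidable in linear time.*

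*Proof.* Diego's theorem states that finitely many variables give only finitely many intuitionistically inequivalent formulae in $\bot,\wedge,\to$ (see [4] and [1, Chapter 5]). A disjunction-free formula of modal depth at most $h+1$ is a combination by these connectives of variables and of formulae $K_a\psi$ and $C\psi$, with $\psi$ of depth at most $h$. By induction on $h$, the formulae under consideration fall into finitely many equivalence classes. Equivalence is a congruence, so a fixed finite table determines the class of a formula from the classes of its immediate subformulae. One pass over the formula decides validity. ∎

For the classical logics this argument works with disjunction as well, since finitely generated Boolean algebras are finite. That is Halpern's observation [10]. By Theorem 4.8(2), the intuitionistic analogue fails in every non-degenerate case.

### 5.2 The Classification

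**Theorem 5.4.** *Let $\mathsf A$ be a fixed finite non-empty set of agents, and let $\mathbf L$ be one of the four logics.*

1. *If $|\mathsf A|=1$ and $\mathbf L$ is $\mathbf{ICKS4}$ or $\mathbf{ICKS5}$, then $\mathbf L$ is PSpace-complete.*
2. *Otherwise $\mathbf L$ is ExpTime-complete. It is decidable in deterministic time $2^{O(n)}$, and for some $\varepsilon>0$ it is not decidable in deterministic time $O(2^{\varepsilon n})$. Both lower bounds hold for implicational one-variable formulae with one occurrence of $C$.*

*Proof.* Item 1 is Proposition 5.2. In the remaining cases $\mathbf{ICK}\subseteq\mathbf L\subseteq\mathbf S$, so Theorem 4.8 and Lemma 5.1 apply. ∎

**Theorem 5.5.** *Let $\mathbf L$ be a non-degenerate logic among the four. Consider the restrictions to one variable, to implicational formulae, and to modal depth at most 13. Under any two of them $\mathbf L$ is ExpTime-complete, even with one occurrence of $C$. Under all three it is decidable in linear time.*

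*Proof.* Each pair of restrictions is satisfied by one of $F_1,F_2,F_3$. Apply Theorem 4.8, Lemma 5.1 and Proposition 5.3. ∎

For the three reflexive logics the number of variables cannot be reduced to zero. There $K_a\bot$ and $C\bot$ are equivalent to $\bot$, so every variable-free formula evaluates to $\top$ or $\bot$.

## 6 Conclusion

Outside the two degenerate cases, intuitionistic common knowledge has time complexity $2^{\Theta(n)}$, and it remains hard on a fragment where classical common knowledge takes linear time. Classical common knowledge can always be embedded, but compositionally only over S5 frames and single-agent S4 frames.

We have not optimized the depth bounds 4 and 13, and the least depths that give hardness remain to be found. We have also not classified the fragments of the two degenerate logics. Finally, Theorem 3.9 concerns a single recursive translation whose templates are classically equivalent to the connectives they replace. It does not cover several mutually recursive translations, such as the polarity-based ones familiar from first-order logic [5].
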